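# A Spectral Law for the High-Fidelity Cost of Global Optimization Under Uncertainty with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-fidelity model can lead an optimizer to a better basin, but it is unclear how accurate the model must be for global search to remain affordable in high dimension. We study this question when the high-fidelity objective grows quadratically, with constant $\mu$, away from its global minimizer. Both fidelities may be nonconvex. The Hessian of their difference lies between $-A$ and $A$ for a known matrix $A$, and its sampled gradient has variance at most $\sigma^2$. Low-fidelity work is not counted. We show that the minimax number of high-fidelity evaluations is governed by
$$S=\log\det\big(I+(A/\mu-I)_+^2\big).$$
At a fixed small relative accuracy and fixed relative noise in dimension $d$, this number lies between $e^{\Omega(S)}/\sqrt d$ and $(2d)^{O(S+1)}$, up to constant factors. For $A=\delta I$ with $\delta<\mu$, we determine the worst case over all dimensions up to absolute constants. Its statistical term at accuracy $\varepsilon$ is $\mu\sigma^2/((\mu-\delta)^2\varepsilon)$. At $\delta=\mu$, polynomial dependence on the dimension is both necessary and sufficient.

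## 1. Introduction

Design under uncertainty is limited by the number of high-fidelity simulations one can afford. A cheaper model helps in two ways. Its shape in the design space suggests where to move, and its response to the random inputs cancels sampling noise.

Dixon, Bomarito, Warner, and Gorodetsky [1] call these resources *curvature* and *correlation*, and they combine them in the BISTRO algorithm. In their reentry example, a wide search over the corrected low-fidelity model reaches a better local minimum than the competing methods. Their analysis does not cover this effect. It assumes strongly convex low-fidelity estimates, and its global guarantees also require a strongly convex high-fidelity objective.

We ask how good a low-fidelity model must be for *any* algorithm to find the high-fidelity global minimum with few simulations. We place no limit on the number of local minima or on the barriers between them. We assume quadratic growth about the global minimizer, a bound on the curvature of the discrepancy, and a bound on its sampling variance.

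The answer compares the curvature error with the growth constant, one direction at a time. All directions in which the error is at most the growth constant together cost at most a polynomial in the dimension. A direction in which the error is larger by a factor $1+\eta$ adds $\log(1+\eta^2)$ to the exponent $S$. Small violations therefore accumulate quadratically, and large ones logarithmically.

Under these assumptions, our contributions are:

- Upper and lower bounds for every error spectrum, with exponents that agree up to a factor $O(\log d)$ and an additive $O(\log d)$ (Theorem 5.1).
- The dimension-free minimax cost, up to absolute constants, for an isotropic error bound below the growth constant (Theorem 5.2).
- A proof that dimension-free optimization fails as soon as that bound equals the growth constant (Theorem 5.3).

The lower bounds apply to randomized algorithms that know the entire low-fidelity objective. The upper bounds count only high-fidelity evaluations.

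Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 gives the algorithms, Section 5 the theorems, and Section 6 examples. The appendices contain the proofs.

## 2. Background

### 2.1. Multi-fidelity optimization

Let $R_H(x)=\mathbb E J_H(x,\xi)$ and $R_L(x)=\mathbb E J_L(x,\xi)$ be continuous objectives on $\mathbb R^d$, and let $r=R_H-R_L$. Up to a constant, the usual corrected model at $x$ is $z\mapsto R_L(z)+\langle\nabla r(x),z\rangle$ [1, 2]. Its error is determined by the curvature of $r$. We write $\|x\|_A^2=x^\top Ax$.

**Assumption 1 (curvature).** The discrepancy $r$ is differentiable, and both functions $\frac12\|x\|_A^2\pm r(x)$ are convex, for a given $A\succeq0$.

For $A=\delta I$, this says that $\nabla r$ is $\delta$-Lipschitz.

### 2.2. Multi-fidelity uncertainty quantification

Evaluating both models at the same fresh sample $\xi$ gives the difference $J_H-J_L$ used in multilevel Monte Carlo. Its variance is small when the two models fluctuate together.

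**Assumption 2 (correlation).** One high-fidelity evaluation at $x$ uses fresh randomness and returns an unbiased estimate $(v,G)$ of $(r(x),\nabla r(x))$, with $\mathbb E\|G-\nabla r(x)\|^2\le\sigma^2$.

Our algorithms use only $G$. When $\sigma=0$, our lower bounds hold with exact values and gradients.

### 2.3. Optimization under uncertainty

**Assumption 3 (growth).** For some $\mu>0$ and some $x^*$ with $\|x^*\|\le D$,
$$R_H(x)\ge R_H(x^*)+\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x.$$

An algorithm knows $R_L,A,\mu,\sigma,D$. It may query anywhere, adaptively and at random. Let $N(A)$ be the smallest number of high-fidelity evaluations with which some algorithm guarantees
$$\mathbb E R_H(\hat x)-R_H(x^*)\le\varepsilon$$
on every problem satisfying Assumptions 1–3.

Throughout, $0<\varepsilon\le2^{-16}\mu D^2$ and $\Lambda=\log(\mu D^2/\varepsilon)$. The eigenvalues of $A/\mu$ are $\rho_1\ge\dots\ge\rho_d$, and
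$$S=\sum_{i=1}^d\log\big(1+(\rho_i-1)_+^2\big).$$
The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

## 3. Related Work

Existing guarantees differ in what they assume about the landscape and in the kind of solution they find.

| Work | High-fidelity landscape | Guarantee |
|---|---|---|
| Alexandrov et al. [2]; BISTRO [1] | Smooth | Stationarity |
| Woodworth et al. [3] | Convex or strongly convex | Global, dimension-free |
| Ardestani-Jaafari et al. [4] | Strongly convex | Budgets for warm starts |
| Fiegel et al. [5]; de Montbrun and Gerchinovitz [6] | Nonconvex | Global, through partition or packing complexity |
| This paper | Nonconvex, quadratic growth | Global, through the spectrum of $A/\mu$ |

The closest oracle model is that of Woodworth, Mishchenko, and Bach [3]. For $A=\delta I$ and a $\mu$-strongly convex $R_H$, they use $1+\delta/\mu+\sigma^2/(\mu\varepsilon)$ evaluations, up to a logarithmic factor. That bound has no singularity at $\delta=\mu$. On the empirical side, Ahmad et al. [7] report that global multi-fidelity surrogates often lose their advantage in high dimension.

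Liao, Ding, and Zheng [8] show that quadratic growth of a weakly convex function implies a restricted secant inequality when the growth constant exceeds the weak convexity constant. They also prove linear convergence of proximal point methods. Our envelope method uses this mechanism after convexifying $R_L$. Its step otherwise follows [3], and its two-part schedule follows Stich [9].

Our second method shrinks an enclosing ball, as geometric descent does [10]. Its analysis uses a weighted form of the tensor-power argument of Welch [11] and Alon [12].

The lower bounds draw on hidden bumps [13], Nesterov's chain [14], odd–even splitting [15], smoothing by infimal convolution [16], and random masking of the next link [17]. The additional difficulty here is that all hard instances must share one known low-fidelity model, with no constant-factor loss in curvature.

## 4. Algorithms

### 4.1. Envelope Method

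Suppose $A=\delta I$ with $0<\delta<\mu$, and put $\gamma=\mu-\delta$. Let $H$ be the largest convex function below $R_L$.

**Algorithm 1.** Start at $x_0=0$. For $k=0,\dots,2n-1$, obtain $G_k$ at $x_k$ and set
$$x_{k+1}=\arg\min_y\Big\{H(y)+\langle G_k,y\rangle+\tfrac{\lambda_k}2\|y-x_k\|^2\Big\},\qquad \lambda_k=\tfrac32\delta+\tfrac14\gamma(k-n)_+.$$

### 4.2. Elimination Method

For general $A$, we work in stages. Stage $j$ begins with a ball of radius $D_j=2^{-j}D$, the first centered at the origin.

Translate, rotate, and rescale so that this is the unit ball, $\mu=1$, and $A=\operatorname{diag}(\rho_i)$. Raise every $\rho_i$ to at least one. This preserves both Assumption 1 and $S$.

Fix small absolute constants $c_0,\eta_0\le1$, and put $\tau=c_0/d$ and $\eta_i=\rho_i-1$. Call coordinate $i$ *mild* if $\eta_i\le\eta_0$, and define
$$w(u)=\sum_{i\text{ mild}}\eta_iu_i^2.$$
Divide the ball into closed convex *cells* using a grid of spacing $\sqrt{\tau/(100d\rho_i)}$ in each coordinate that is not mild.

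To *probe* $x$ is to estimate $\nabla r$ at $\lceil\rho_1/\tau\rceil+1$ equally spaced points of the segment $[0,x]$, including its ends. A point $u$ of the ball is a *candidate* if it has a *witness* $r_u$ with these properties:

- The function $r_u$ satisfies Assumption 1, and $r_u(0)=0$.
- The function $R_L+r_u$ satisfies the growth inequality about $u$.
- The gradient $\nabla r_u$ is within $\tau$ of every estimate made so far in this stage.

**Algorithm 2 (one stage).** Process the cells in turn. Let $K$ denote the current candidates in the cell, with the empty set having circumradius zero.

1. While $K$ has circumradius $t>1/10$, perform the following *round*.
   - Probe the circumcenter $z$ of $K$.
   - Until the circumradius is at most $t\sqrt{1-\tau^2}$, probe a candidate $u\in K$ with $\|u-z\|\ge(1-2\tau)t$. Choose it so that $w((u-z)/t)$ is within $\tau$ of its supremum over such candidates.
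2. Probe the circumcenter of $K$, if $K$ is nonempty.

Center the next ball at any remaining candidate. If there is none, keep the old center. Appendix B specifies the gradient estimates and the number of stages.

### 4.3. Final Step

Both methods produce a point $x$ near $x^*$. Since $R_H$ may oscillate rapidly, this alone does not give a small optimality gap. Let $L=\max\{\mu,\|A\|\}$, average $n'$ fresh gradients at $x$ to obtain $\bar G$, and return
$$\hat x\in\arg\min_z\big\{R_L(z)+\langle\bar G,z\rangle+L\|z-x\|^2\big\}.\tag{4.1}$$

## 5. Theoretical Results

We first treat arbitrary spectra. We then give finer results for isotropic bounds with $S=0$.

### 5.1. The Spectral Law

**Theorem 5.1 (cost for every spectrum).** Under Assumptions 1–3, for every $d\ge1$ and $A\succeq0$,
$$c\left(\frac{e^{cS}}{\sqrt d}+\frac{\sigma^2}{\mu\varepsilon}\right)\le N(A)\le(2d)^{C(S+1)}\left(\Lambda+\frac{\sigma^2}{\mu\varepsilon}\right).$$

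*Proof.* The upper bound is proved in Appendix B and the lower bound in Appendix C. ∎

Consider a sequence of matrices $A$ of growing dimension, with $\Lambda$ and $\sigma^2/(\mu\varepsilon)$ fixed. The cost is quasi-polynomial in $d$ **if and only if** $S$ is at most polylogarithmic in $d$. Polynomial cost follows from $S=O(1)$ and requires $S=O(\log d)$.

The term $e^{cS}/\sqrt d$ is present even when $\sigma=0$. Perfect noise cancellation therefore cannot compensate for poor curvature.

### 5.2. Dimension-Free Convergence

**Theorem 5.2 (minimax rate).** Under Assumptions 1–3, for $0<\delta<\mu$,
$$\sup_{d\ge1}N(\delta I_d)\ \asymp\ 1+\frac{\Lambda}{\log(\mu/\delta)}+\frac{\mu\sigma^2}{(\mu-\delta)^2\varepsilon},$$
with absolute implied constants. Algorithm 1 followed by (4.1) attains this rate. The lower bound holds even when $R_L$ is strongly convex.

*Proof.* See Appendices A and D. ∎

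As $\delta$ approaches $\mu$, the deterministic term grows like $\mu/(\mu-\delta)$, and no acceleration can improve this. The statistical term grows like the square of that ratio. Curvature error thus multiplies the worst-case cost of imperfect correlation, however small $\varepsilon$ is. Comparison with [3] shows that both effects come from the nonconvexity of $R_H$.

### 5.3. The Critical Case

**Theorem 5.3 (the dimension is needed).** Under Assumptions 1–3 with $\sigma=0$ and $d\ge2$,
$$c\,(d/\log d)^{1/3}\le N(\mu I_d)\le(2d)^C\Lambda.$$

*Proof.* The upper bound is Theorem 5.1 with $S=0$. The lower bound is proved in Appendix D. ∎

In particular, a polynomial factor in $d$ is unavoidable in Theorem 5.1.

## 6. Results

The following examples are analytic.

### 6.1. A Multimodal Objective

Let
$$R_H(x)=\tfrac\mu2\|x-x^*\|^2+a\sum_i\big(1-\cos(b(x_i-x_i^*))\big),\qquad a>0.$$
When $ab^2/\mu$ is large, this function has exponentially many local minima. Given any low-fidelity model with $A=\frac\mu2I$, Theorem 5.2 minimizes it with $O(\Lambda+\sigma^2/(\mu\varepsilon))$ evaluations. The count does not depend on $a$, $b$, or $d$.

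### 6.2. Three Spectra

Fix $\Lambda$ and $\sigma^2/(\mu\varepsilon)$.

| Eigenvalues of $A/\mu$ | $S$ | Cost |
|---|---|---|
| $O(1)$ bounded outliers, all others at most $1$ | $O(1)$ | At most polynomial |
| All equal to $1+d^{-1/2}$ | At most $1$ | Polynomial |
| All equal to $1+d^{-1/4}$ | $\Theta(\sqrt d)$ | $\exp(\widetilde\Theta(\sqrt d))$ |

In the second row, covering the unit ball by ellipsoids $\{\|x-z\|_A^2\le\mu\}$ already takes $e^{\Omega(\sqrt d)}$ centers. Elimination avoids this cost by probing the candidates themselves.

## 7. Conclusion

Under quadratic growth, the value of a low-fidelity model for global search is governed by the part of its curvature error that exceeds the growth constant. For an isotropic error bound below that constant, the dimension-free cost is determined up to absolute constants.

Three matters remain open. The exponents in Theorem 5.1 differ by a factor $\log d$, and the power of $d$ in Theorem 5.3 is not determined. We also do not bound the low-fidelity work. Algorithm 2 in particular shows what information suffices, and it is not a practical solver.

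## Appendix A. Final Step and Envelope Convergence

Assumption 1, applied twice at $x$, gives for all $y$
$$r(y)-r(x^*)\le\langle\nabla r(x),y-x^*\rangle+\tfrac{\|A\|}2\big(\|y-x\|^2+\|x-x^*\|^2\big).\tag{A.1}$$

**Lemma A.1.** The final step satisfies
$$\mathbb ER_H(\hat x)-R_H(x^*)\le\tfrac{3L}2\,\mathbb E\|x-x^*\|^2+\frac{\sigma^2}{2Ln'}.$$

*Proof.* The objective in (4.1) is at least $R_H(z)+\frac L2\|z-x\|^2$ plus an affine function, so a minimizer exists. Put $\zeta=\bar G-\nabla r(x)$. Comparing $\hat x$ with $x^*$ in (4.1) and adding (A.1) gives
$$R_H(\hat x)-R_H(x^*)\le\tfrac{3L}2\|x-x^*\|^2-\tfrac L2\|\hat x-x\|^2-\langle\zeta,\hat x-x\rangle-\langle\zeta,x-x^*\rangle.$$
The middle two terms sum to at most $\|\zeta\|^2/(2L)$. The last has mean zero. ∎

*Proof of the upper bound in Theorem 5.2.* The function $R_H(x^*)+\frac\mu2\|x-x^*\|^2-r(x)$ is convex because $\delta<\mu$. It lies below $R_L$ and equals it at $x^*$. Hence $H$ is finite, and $H+r$ also satisfies Assumption 3.

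Write $x=x_k$, $y=x_{k+1}$, $\lambda=\lambda_k$, and $\zeta=G_k-\nabla r(x)$. Strong convexity of the subproblem gives
$$H(y)-H(x^*)+\langle G_k,y-x^*\rangle\le\tfrac\lambda2\big(\|x-x^*\|^2-\|y-x\|^2-\|y-x^*\|^2\big).$$
Add (A.1) and use the growth of $H+r$:
$$(\lambda+\mu)\|y-x^*\|^2\le(\lambda+\delta)\|x-x^*\|^2-(\lambda-\delta)\|y-x\|^2-2\langle\zeta,y-x^*\rangle.$$

Put $b=\lambda-\delta+\gamma/2$ and $z=((\lambda-\delta)x+\frac\gamma2x^*)/b$. Then
$$(\lambda-\delta)\|y-x\|^2+\tfrac\gamma2\|y-x^*\|^2\ge b\|y-z\|^2.$$
Also $-2\langle\zeta,y-z\rangle-b\|y-z\|^2\le\|\zeta\|^2/b$, and $\langle\zeta,z-x^*\rangle$ has mean zero. Thus $a_k=\mathbb E\|x_k-x^*\|^2$ satisfies
$$(\lambda_k+\delta+\gamma/2)\,a_{k+1}\le(\lambda_k+\delta)\,a_k+\frac{\sigma^2}{\lambda_k-\delta+\gamma/2}.\tag{A.2}$$

For $k<n$, the contraction factor is $5\delta/(5\delta+\gamma)\le(\delta/\mu)^{1/5}$, by Bernoulli's inequality. Therefore
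$$a_n\le(\delta/\mu)^{n/5}D^2+4\sigma^2/(\mu\gamma).$$

Set $W_j=5\delta+j\gamma/2$. Since $W_{j+1}\le5(\mu+j\gamma/2)$, inequality (A.2) yields
$$W_{j+1}W_{j+2}\,a_{n+j+1}\le W_jW_{j+1}\,a_{n+j}+20\sigma^2.$$
Sum over $0\le j<n$. Using $W_n\ge n\gamma/2$ and $W_0/W_n\le\min\{1,10\mu/(n\gamma)\}$, we get
$$a_{2n}\le(\delta/\mu)^{n/5}D^2+\frac{120\sigma^2}{n\gamma^2}.$$

By Lemma A.1 with $n'=n$, the expected gap after $3n$ evaluations is at most
$$\tfrac32\mu D^2(\delta/\mu)^{n/5}+\frac{181\mu\sigma^2}{n\gamma^2}.$$
Making each term at most $\varepsilon/2$ proves the bound. ∎

## Appendix B. Elimination Convergence

We use the normalization of Section 4.2 and two observations.

First, suppose two witnesses are consistent with a probe at $x$. The gradient of their difference is $2\rho_1$-Lipschitz and has norm at most $2\tau$ at the nodes. Its norm is thus at most $4\tau$ on $[0,x]$, so
$$\text{their values and gradients at }x\text{ differ by at most }4\tau.\tag{B.1}$$

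Second, adding the growth inequalities for two candidates cancels $R_L$:
$$\|u-v\|^2\le(r_u-r_v)(v)-(r_u-r_v)(u).\tag{B.2}$$

**Lemma B.1.** Whatever estimates are returned, every round is well defined and ends after $(2d)^{O(S+1)}$ probes.

*Proof.* Rescale again so that $z=0$ and $t=1$. Since the original $t$ exceeds $1/10$, the errors in (B.1) remain $O(\tau)$. The circumcenter lies in the cell, so every candidate in it satisfies
$$0\le\|u\|_A^2-\|u\|^2\le w(u)+\tau.\tag{B.3}$$

To each witness associate
$$e_u(x)=\tfrac14\|x\|_A^2-\tfrac12\big(r_u(x)-r_u(0)-\langle\nabla r_u(0),x\rangle\big).$$
This function is convex and $1$-smooth in the $A$-norm, and $0\le e_u(x)\le\frac12\|x\|_A^2$. After the probe at the center, (B.2) gives
$$\begin{aligned}\|u-v\|^2&\le2\big[e_u(u)-e_v(u)+e_v(v)-e_u(v)\big]+O(\tau)\\&\le2+w(u)+w(v)+O(\tau).\end{aligned}\tag{B.4}$$

*Step 1: a balanced set of survivors.* Suppose $u_1,\dots,u_n$ have been probed and the round has not ended. By Helly's theorem, a finite subset of $K$ has squared circumradius greater than $1-\tau^2$. Its circumcenter is a convex combination of its farthest points. There is thus a finitely supported random candidate $V$ with $\|V-\mathbb EV\|^2>1-\tau^2$ surely.

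Since $\|V\|\le1$, we have $\|\mathbb EV\|<\tau$ and $\|V\|\ge1-2\tau$. In particular, a next probe exists. Every value of $V$ was eligible at each earlier selection, so $w(V)\le w(u_i)+\tau$ for all $i$.

Jung's theorem states that a set in $\mathbb R^d$ of circumradius $t$ has squared diameter at least $2(1+1/d)t^2$. Apply it to the support of $V$ and compare with (B.4). For small $c_0$, this gives $w(u_i)\ge1/(2d)$ for every $i$.

Keep a fraction at least $1/(1+\log_2(2d))$ of the indices so that
$$\omega\le w(u_i)<2\omega\quad\text{for a common }\omega\in[1/(2d),1].$$
All errors $O(\tau)$ are now $O(\omega)$.

*Step 2: each probe restricts the later ones.* Let $e_i$ come from the witness of $u_i$ at the time of its selection. Let $e$ come from any witness consistent with all $n$ probes.

Average the first line of (B.4) with $u=u_i$ and $v=V$. The left side is at least $2-O(\tau)$. On the right, $e_V(V)\le\frac12+O(\omega)$, $e_i(V)\ge0$, and $e_V(u_i)=e(u_i)+O(\tau)$. Hence $e_i(u_i)-e(u_i)\ge\frac12-O(\omega)$. With (B.3), this implies
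$$e(u_i)=O(\omega),\qquad e_i(u_i)\ge\tfrac12\|u_i\|_A^2-O(\omega).\tag{B.5}$$

In the rest of this step, take gradients with respect to the $A$-inner product. Put $\alpha_j=u_j-\nabla e_j(u_j)$ and $\beta_i=\nabla e(u_i)$. Every $1$-smooth convex function $g$ satisfies [14, Theorem 2.1.5]
$$g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle_A+\tfrac12\|\nabla g(x)-\nabla g(y)\|_A^2.$$
With $g=e$ and $y=0$, this gives $\|\beta_i\|_A^2=O(\omega)$. With $g=e_j$ and $y=u_j$, expanding the square and using (B.5) gives
$$e_j(x)\ge-O(\omega)+\tfrac12\|\alpha_j\|_A^2+\langle u_j-\alpha_j,\ x-\nabla e_j(x)\rangle_A.$$

At $x=0$, we obtain $\|\alpha_j\|_A^2=O(\omega)$. For $i<j$, observation (B.1) gives $e_j(u_i)=O(\omega)$ and $\|\nabla e_j(u_i)-\beta_i\|_A=O(\tau)$. Taking $x=u_i$ therefore yields
$$\langle u_i,u_j\rangle_A\le O(\omega)+\langle\alpha_j,u_i\rangle_A+\langle\beta_i,u_j\rangle_A\qquad(i<j).\tag{B.6}$$

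*Step 3: many probes are nearly orthogonal.* Let $k=\lceil1/\omega\rceil$, and let $\Phi$ be the largest $A$-norm of a sum of at most $k$ of the retained $u_i$. Expand the square of a maximizing sum and apply (B.6). Each $\alpha_j$ or $\beta_i$ is paired with a partial sum of norm at most $\Phi$. Thus
$$\Phi^2\le O(k+\omega k^2)+O(\sqrt\omega\,k\Phi),$$
and so $\Phi=O(\sqrt\omega\,k)$.

Consequently, for a large absolute $C_2$, each $\alpha_j$ and each $\beta_i$ has $A$-inner product above $C_2\omega$ with fewer than $k$ of the retained vectors. Join $i<j$ by an edge if either of the last two terms in (B.6) exceeds $C_2\omega$. This graph has average degree at most $4k$. By Turán's theorem, it has an independent set containing a fraction at least $1/(4k+1)$ of its vertices.

On that set, $\langle u_i,u_j\rangle_A\le O(\omega)$. Inequality (B.4) gives $\langle u_i,u_j\rangle\ge-O(\omega)$. The two inner products differ by $O(\omega)$, by (B.3) and Cauchy–Schwarz for $A-I$. We have therefore found $n_1\ge n/(2d)^{O(1)}$ vectors with
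$$\|u_i\|\le1,\qquad w(u_i)\ge\omega,\qquad|\langle u_i,u_j\rangle|\le C_1\omega\quad(i\ne j).$$
Here $C_1\ge1$ is absolute and does not depend on $\eta_0$. We now fix $\eta_0=1/(3C_1)$.

*Step 4: counting these vectors.* Let $E$ be the diagonal matrix with $w(u)=u^\top Eu$. For an integer $m\ge1$, set $Z=\sum_i u_i^{\otimes m}(u_i^{\otimes m})^\top$. Then
$$\operatorname{tr}(ZE^{\otimes m})\ge n_1\omega^m,\qquad\|Z\|_F^2\le n_1+n_1^2(C_1\omega)^{2m}.$$

The matrix $Z$ is supported on symmetric tensors. On that subspace, the squared Frobenius norm $h_m$ of $E^{\otimes m}$ is the coefficient of $y^m$ in $\prod_{i\text{ mild}}(1-y\eta_i^2)^{-1}$. Take $y=4C_1^2$, so that $y\eta_i^2\le\frac12$. Since $\sum_{i\text{ mild}}\eta_i^2\le2S$,
$$h_m\le y^{-m}e^{4yS}.$$
Some $m=O(S+1)$ thus has $C_1^{2m}h_m\le\frac12$. Cauchy–Schwarz gives
$$n_1^2\omega^{2m}\le n_1h_m+\tfrac12n_1^2\omega^{2m}.$$
Hence $n_1\le\omega^{-2m}\le(2d)^{2m}$. ∎

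*Proof of the upper bound in Theorem 5.1.* There are $O(S)$ coordinates that are not mild, and their values of $\log\rho_i$ sum to $O(S)$. So there are $(2d)^{O(S)}$ cells. Each needs $O(\tau^{-2})$ rounds. Also $\rho_1\le2e^{S/2}$. By Lemma B.1, a stage uses at most $Q=(2d)^{O(S+1)}$ gradient estimates.

At the end of a stage, every candidate $u$ has a probed point $z$ with $\|u-z\|_A^2\le0.03$. By (B.1) and Assumption 1, two surviving witnesses differ at $u$ by at most $0.03+O(\tau)$. By (B.2), any two candidates satisfy
$$\|u-v\|^2\le0.06+O(\tau)\le\tfrac14.$$
Call the stage *accurate* if all its estimates have error at most $\tau$. If the stage is accurate and its ball contains $x^*$, then $x^*$ remains a candidate, so the next ball contains it too.

Return to the original units, where the tolerance in stage $j$ is $\tau\mu D_j$. To form an estimate, compute three independent means of $n_j$ evaluations and select one of the closest pair. Round it to a fixed grid with error at most a quarter of the tolerance. The rounding makes the set of histories countable, so all selections are measurable.

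If two of the means are within a quarter of the tolerance of the truth, the estimate is within the tolerance. By Chebyshev's inequality, stage $j$ is inaccurate with probability at most $3Q\pi_j^2$, where
$$\pi_j=\frac{16\sigma^2}{n_j\tau^2\mu^2D_j^2}.$$

The center moves by at most $D_j$ in stage $j$. If $j$ is the first inaccurate stage, the final center $x$ is therefore within $3D_j$ of $x^*$. After $J$ stages,
$$\mathbb E\|x-x^*\|^2\le D_J^2+27Q\sum_{j<J}\pi_j^2D_j^2.$$

Take the least $J$ with $D_J^2\le\varepsilon/(6\mu\rho_1)$, and set
$$n_j=1+\left\lfloor\frac{100\,Q\sigma^2}{\tau^2\mu^2D_J^2}\,2^{-(J-j)/2}\right\rfloor.$$
Then $\mathbb E\|x-x^*\|^2\le2D_J^2$. Lemma A.1 with $n'=1+\lfloor\sigma^2/(\mu\varepsilon)\rfloor$ gives an expected gap of at most $\varepsilon$. Since $J=O(\Lambda+S)$, the total number of evaluations is at most
$$n'+3Q\sum_jn_j\le(2d)^{O(S+1)}\big(\Lambda+\sigma^2/(\mu\varepsilon)\big).\qquad∎$$

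## Appendix C. Spectral Lower Bound

### C.1. Three tools

**Lemma C.1 (a common low-fidelity model).** Suppose finitely many pairs $(r_\theta,x_\theta)$, with each $r_\theta$ continuous, satisfy
$$r_\theta(x_{\theta'})-r_\theta(x_\theta)\ge\tfrac\mu2\|x_\theta-x_{\theta'}\|^2\quad\text{for all }\theta,\theta'.$$
Then there is one continuous $R_L$ such that every $R_L+r_\theta$ satisfies the growth inequality about $x_\theta$. If each $\nabla r_\theta$ is $\delta$-Lipschitz with $\delta<\mu$, this $R_L$ is strongly convex.

*Proof.* Take
$$R_L(x)=\max_\theta\big\{r_\theta(x_\theta)-r_\theta(x)+\tfrac\mu2\|x-x_\theta\|^2\big\}.$$
The hypothesis gives $R_L(x_\theta)=0$, and the growth inequality follows. In the last case, each term of the maximum is $(\mu-\delta)$-strongly convex. ∎

An *$s$-code* is a finite set $U$ of unit vectors whose pairwise inner products have absolute value at most $s$. Put $P=\operatorname{conv}(\pm U)$. A point $y\in P$ *flags* $u\in U$ if $\langle u,y\rangle>2s$.

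**Lemma C.2.** A point of $P$ flags fewer than $1/s$ codewords.

*Proof.* Write $y=\sum\lambda_uu$ with $\sum|\lambda_u|\le1$. Then $\langle u,y\rangle\le|\lambda_u|+s$, so a flag requires $|\lambda_u|>s$. ∎

For a compact convex set $B$ with projection $\Pi_B$, a unit vector $\nu$, and $b,\kappa\ge0$, define the *gate*
$$e(x)=\min_{y\in B}\big\{\tfrac12\|x-y\|^2+\kappa(\langle\nu,y\rangle-b)_+\big\},\qquad e^0(x)=\tfrac12\operatorname{dist}(x,B)^2.$$

**Lemma C.3.** The gate is convex with $1$-Lipschitz gradient. Moreover:

1. If $\langle\nu,\Pi_Bx\rangle\le b$, then $e$ and $e^0$ have the same value and gradient at $x$.
2. Everywhere, $\|\nabla e-\nabla e^0\|\le\kappa$.
3. If $t=(\langle\nu,x\rangle-b)_+\le\kappa$ and $x-t\nu\in B$, then $e(x)=t^2/2$.

*Proof.* The gate is a Moreau envelope, with gradient $x-y$ at the minimizer $y$. In case 1, $y=\Pi_Bx$. In general, optimality gives $y=\Pi_B(x-\lambda\nu)$ for some $\lambda\in[0,\kappa]$, which proves 2. In case 3, the unconstrained minimizer is $x-t\nu$, and it is feasible. ∎

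### C.2. Proof of the lower bound in Theorem 5.1

Scale so that $\mu=D=1$ and $A$ is diagonal. We use three families. In each, the instance is drawn uniformly and we condition on the algorithm's random seed.

**Noise.** Take $R_L=\frac12\|x\|^2$ and $r=\pm tx_1$ with $t^2=8\varepsilon$. The oracle returns $(r,\nabla r)/p$ with probability $p$ and zero otherwise, where $1/p=1+\sigma^2/t^2$. With probability at least $1-Np$, all $N$ answers are zero. The expected gap is thus at least $(1-Np)t^2/2$, and
$$N(A)\ge\tfrac12\big(1+\sigma^2/(8\varepsilon)\big).\tag{C.1}$$

**Many small violations.** Put $\eta_i=\min\{(\rho_i-1)_+,1\}$ and $S_0=\sum\eta_i^2$, and suppose $S_0\ge1$. The discrepancies will depend only on coordinates with $\eta_i>0$. Define
$$p_i=\frac{\eta_i}{\sum_l\eta_l},\qquad\omega=\sum_ip_i\eta_i\in[d^{-1/2},1],\qquad s=\frac\omega{10}.$$
On these coordinates, use the inner product $\langle x,y\rangle_*=\sum_i(1+\eta_i)x_iy_i/(1+\omega)$.

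Vectors $(\pm\sqrt{p_i})_i$ have unit length in both this inner product and the Euclidean one. Draw their signs independently. Since $\sum p_i^2=\omega^2/S_0$, Hoeffding's inequality shows that a given pair has either inner product outside $[-s,s]$ with probability at most $4e^{-S_0/800}$. Hence some set $U$ of $M=\lfloor e^{S_0/1600}/2\rfloor$ such vectors is an $s$-code in both geometries. We may assume $M>2$, since (C.2) below is otherwise trivial.

In the starred geometry, let $e_u$ be the gate with $B=P$, $\nu=u$, $b=2s$, and $\kappa=1$. Put
$$r_u(x)=(1+\omega)\big(\tfrac12\|x\|_*^2-2e_u(x)\big).$$
This satisfies Assumption 1 because $1+\eta_i\le\rho_i$ on the coordinates used. For $v\in U\setminus\{u\}$, Lemma C.3 gives
$$r_u(v)-r_u(u)=(1+\omega)(1-2s)^2\ge1+s\ge\tfrac12\|u-v\|^2.$$
Lemma C.1 supplies a common $R_L$.

Run the algorithm on the answers obtained by replacing $e_u$ with $e^0$. By Lemmas C.2 and C.3, the true run differs from this one for at most $N/s$ codewords. Its output is within $1/2$ of at most one codeword. If $N/s+1\le M/2$, the expected gap is therefore at least $1/16$. Thus
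$$N(A)\ge\frac{M/2-1}{10\sqrt d}.\tag{C.2}$$

**Large violations.** Let $\mathcal I=\{i:\rho_i\ge36\}$ and $S_1=\sum_{i\in\mathcal I}\log(\rho_i/36)$. By comparison of volumes, the unit ball of $\mathbb R^{\mathcal I}$ contains at least $e^{S_1/2}$ points $\theta$ at pairwise $A$-distance at least $6$.

Let $\psi(t)=\frac94-\frac12t^2$ for $0\le t\le\frac32$, and $\psi(t)=\frac12(3-t)_+^2$ for larger $t$. Define
$$r_\theta(x)=-\psi(\|x_{\mathcal I}-\theta\|_A),\qquad R_L(x)=5(\|x_{\mathcal I}\|-1)_+^2+\tfrac12\|x_{\mathcal I^c}\|^2.$$
Assumption 1 holds because $|\psi''|\le1$ and $|\psi'(t)|\le t$. Growth about $\theta$ follows inside the bump from $\frac94-\psi(t)\ge t^2/4$ on $[0,3]$. Outside it, growth follows from $\frac94+5(t-1)_+^2\ge\frac12(t+1)^2$ for $t\ge0$.

The open bumps are disjoint, and an output outside the correct one has gap at least $9/4$. Comparing with the run in which every answer is zero gives
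$$N(A)\ge\tfrac12e^{S_1/2}-1.\tag{C.3}$$

Finally, $S\le C(S_0+S_1)$. For large $S$, either (C.2) or (C.3) gives $N(A)\ge ce^{cS}/\sqrt d$. For bounded $S$, (C.1) does. Combining with (C.1) completes the proof. ∎

## Appendix D. Lower Bounds at and Below the Critical Curvature

### D.1. A chain of gates

Let $A=\delta I$ and $\rho=\delta/\mu\le1$. Fix $q\in(0,1)$ and $s\in(0,1/8]$ satisfying
$$\rho\left(\frac{1+q}{2q}-\frac{16s}{q^2}\right)\ge1+s.\tag{D.1}$$
Let $U\subset\mathbb R^m$ be an $s$-code of size $M$. Random sign vectors give one with $m=O(s^{-2}\log M)$. Put $a_j=a_0q^j$.

Write $x=(x^1,\dots,x^T)\in(\mathbb R^m)^T$. For $\theta=(u_1,\dots,u_T)\in U^T$, set $x_\theta=(a_1u_1,\dots,a_Tu_T)$. Fix known codewords $u_0,u_{T+1}$ and constant blocks $x^0=a_0u_0$ and $x^{T+1}=0$.

For $1\le j\le T+1$, let $e_j$ be the gate on $(x^{j-1},x^j)$ with
$$B=2a_{j-1}(P\times P),\quad\nu=\frac{(u_{j-1},u_j)}{\sqrt2},\quad b=4\sqrt2\,sa_{j-1},\quad\kappa=\sqrt2\,a_{j-1}.$$
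Define
$$r_\theta(x)=\tfrac\delta2\|x\|^2-\delta\sum_{j=1}^{T+1}e_j(x).$$
Gates of the same parity act on disjoint blocks. Their total is therefore convex with $2$-Lipschitz gradient, and $r_\theta$ satisfies Assumption 1.

We check the hypothesis of Lemma C.1. Given $\theta'=(u_j')$, put $c_j=\langle u_j,u'_j\rangle$ and $\iota_j=\mathbf 1\{u_j\ne u'_j\}$ for $1\le j\le T$. Set $c_0=1$, $c_{T+1}=0$, and $\iota_0=\iota_{T+1}=0$. Part 3 of Lemma C.3 applies and gives
$$e_j(x_{\theta'})=\tfrac14a_{j-1}^2(c_{j-1}+qc_j-8s)_+^2.$$
Checking the four values of $(\iota_{j-1},\iota_j)$ shows that
$$e_j(x_\theta)-e_j(x_{\theta'})\ge\tfrac14a_{j-1}^2\big[(1-32s)\iota_{j-1}+(q^2+2q-32s)\iota_j\big].$$
Sum over $j$ and use $\|x_\theta\|=\|x_{\theta'}\|$:
$$r_\theta(x_{\theta'})-r_\theta(x_\theta)\ge\delta\left(\frac{1+q}{2q}-\frac{16s}{q^2}\right)\sum_j\iota_ja_j^2.$$
Since $\frac12\|x_\theta-x_{\theta'}\|^2\le(1+s)\sum_j\iota_ja_j^2$, condition (D.1) gives the hypothesis. All these instances thus share one $R_L$, which is strongly convex if $\rho<1$.

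### D.2. The oracle

Call block $j\in\{1,\dots,T\}$ *active* at $x$ if $u_j$ is flagged by $\Pi_P(x^j/(2a_{j-1}))$ or by $\Pi_P(x^j/(2a_j))$. Block $0$ is always active, and block $T+1$ never is.

Let $\ell$ be one plus the largest active index. By Lemma C.3, each $e_j$ with $j>\ell$ agrees with $e_j^0$ in value and gradient at $x$. Put
$$\frac1{p_j}=1+\frac{\sigma^2}{2\delta^2a_{j-1}^2}.$$

The oracle draws $\xi$ uniformly from $[0,1]$. With $\ell$ held fixed, it returns the value and gradient at $x$ of
$$\tfrac\delta2\|\cdot\|^2-\delta\sum_{j<\ell}e_j-\delta\sum_{j\ge\ell}e_j^0-\delta\,\frac{\mathbf 1\{\xi\le p_\ell\}}{p_\ell}\,(e_\ell-e_\ell^0).$$
This is unbiased. By part 2 of Lemma C.3, its gradient variance is at most $\sigma^2$.

**Lemma D.1.** Let $1\le K\le T$, $N\le\frac12\sum_{j=1}^K1/p_j$, and $M\ge16(2N+1)T/s$. For uniform $\theta$, every algorithm using $N$ evaluations has expected gap at least $\frac\mu{128}\sum_{j=K}^Ta_j^2$.

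*Proof.* Start a counter at $k=0$. While $k<T$, increase it after each evaluation for which $\xi\le p_{k+1}$. The counter is independent of $\theta$.

Consider a simulated oracle that treats all blocks beyond $k$ as inactive. Its answer involves $u_{k+1}$ only when the counter increases, and it involves no later codeword. Given the simulated history, the codewords beyond $k$ therefore remain independent and uniform.

By Lemma C.2, each such block is truly active at the next query with probability at most $2/(sM)$. The real and simulated runs thus agree except with probability $2NT/(sM)$. In the simulated output, each unrevealed block satisfies $\|\hat x^j-a_ju_j\|<a_j/2$ with probability at most $1/M$. These exceptional events have total probability at most $1/16$.

The time at which the counter reaches $K$ is a sum of independent geometric variables. Its mean is $\sum_{j\le K}1/p_j$, and its variance is at most its squared mean. By the Paley–Zygmund inequality, it exceeds $N$ with probability at least $1/8$.

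Hence $\|\hat x-x_\theta\|^2\ge\frac14\sum_{j=K}^Ta_j^2$ with probability at least $1/16$. Assumption 3 completes the proof. ∎

### D.3. Proof of the lower bound in Theorem 5.2

Take $q=\rho/(3-2\rho)$. Then $\rho(1+q)/(2q)=(3-\rho)/2>1$, so (D.1) holds for small $s$. Also
$$q\ge\rho/3,\qquad q\ge\rho^3,\qquad1-q^2\le6(1-\rho).$$

Let $K\ge1$ be the largest integer with $256\varepsilon q^{-2(K-1)}\le\mu D^2$. Choose $a_0$ so that $a_K^2=256(1-q^2)\varepsilon/\mu$. Then $\|x_\theta\|\le D$ for every $T$. Take $T$ large enough that $\sum_{j=K}^Ta_j^2>128\varepsilon/\mu$, and then take $M$ large enough for Lemma D.1.

Since $\delta a_{j-1}\le3\mu a_j$, that lemma gives, in dimension $Tm$,
$$2N(\delta I)>K+\frac{\sigma^2}{18\mu^2}\sum_{j=1}^Ka_j^{-2}=K+\frac{\sigma^2(1-q^{2K})}{4608\,\mu\varepsilon(1-q^2)^2}.$$

Maximality of $K$ and $\varepsilon\le2^{-16}\mu D^2$ give $q^{-2K}>e^{\Lambda/2}$. Thus $q^{2K}\le\frac12$ and $K\ge\Lambda/(12\log(1/\rho))$. Together with $K\ge1$, these bounds give all three terms. ∎

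### D.4. Proof of the lower bound in Theorem 5.3

Here $\rho=1$ and every $p_j=1$. For an integer $K\ge2$, take
$$q=1-\frac1K,\qquad s=\frac1{200K},\qquad T=2K,\qquad M=10^4K^3.$$
The left side of (D.1) is at least $1+1/(2K)-64s\ge1+s$.

Scale so that $\sum_{j=1}^Ta_j^2=D^2$. Since $q^{2K}\ge1/16$, we have $\sum_{j=K}^Ta_j^2\ge D^2/17$. By Lemma D.1, any algorithm using at most $K/2$ evaluations has expected gap at least $\mu D^2/2176>\varepsilon$.

The construction uses $Tm=O(K^3\log K)$ coordinates. It embeds in any larger dimension by letting $r_\theta$ ignore the extra coordinates before applying Lemma C.1. For large $d$, choose $K$ of order $(d/\log d)^{1/3}$. For bounded $d$, the claim follows from (C.1). ∎
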